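\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}

\title{\bf Optimal control of a SIR epidemic wave with limited quarantine:\\ a sharp cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a limited quarantine can hold back an epidemic that spreads in space. The model is the Susceptible-Infected-Recovered (SIR) system in $\R^d$ with diffusing infectives, immobile susceptibles and a localized initial outbreak. The reproduction number can be lowered from $\sigma_0>1$ to any value in $[\sigma_1,\sigma_0]$, depending on time and place, but no place may spend more than the equivalent of a strict lock-down of length $\tau$. We maximize the time at which a small fixed fraction of the population has been infected at a distant target. If $T$ is the travel time of the free wave, the largest possible delay is asymptotic, as $T\to\infty$, to
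$$\tfrac12(3\pi B)^{2/3}\,T^{1/3},\qquad B=\tau\,\frac{\sigma_0-\sigma_1}{\sigma_0-1}.$$
Nationwide quarantines, and quarantines triggered by a fixed local attack rate, gain only $o(T^{1/3})$. All asymptotically optimal controls have the same weak scaling limit along the way to the target: the measures begin ahead of the wave, their lead time traces a cycloid, and their intensity follows a parabola. If one control must serve all large distances, the sharp constant has $9/2$ in place of $3\pi$. The same laws hold for the Fisher--KPP equation.
\end{abstract}

\section{Introduction}

The Covid-19 pandemic showed that a population tolerates a strict lock-down only for a limited time. It also showed that an epidemic reaches different regions at different dates, and that much of the value of an intervention lies in the time it buys for the regions not yet reached. A planner must therefore decide both when and where to spend a limited amount of quarantine.

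For the homogeneously mixed SIR model of Kermack and McKendrick \cite{KM}, the use of a limited quarantine is well understood. Balderrama, Peressutti, Pinasco, S\'anchez de la Vega and Vazquez \cite{BPPSV} expressed the limit of adherence as an integral constraint on the reproduction number, and proved that the final size is minimized by one strict lock-down. Results of the same kind appear in \cite{BD,BL,FIL,Ke}, and a bound on hospital capacity is added in \cite{BPSV}. The timing of a single intervention in metapopulations and heterogeneous networks is studied in \cite{AA,DKM}. In \cite{BPPSV} the role of the contact structure is left for future work.

In this article contacts are local in space. We use the diffusive SIR model of K\"all\'en, Arcuri and Murray \cite{KAM}, in which an outbreak travels as a wave with a speed $c$, and we impose the constraint of \cite{BPPSV} at every place. The goal is to postpone the arrival of the epidemic at a point $p$ far from the outbreak. The three questions raised in \cite{BPPSV} now read as follows.

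\begin{enumerate}
\item How long before the wave comes should a place begin its measures?
\item Should the available quarantine be concentrated or spread out?
\item Are strict measures needed, and how should the intensity evolve?
\end{enumerate}

We answer them in the limit of a long free travel time $T=|p|/c$, with arrival defined by a small fixed attack rate. Our main result, Theorem \ref{th:target}, shows that the optimal delay is
\begin{equation}\label{eq:law}
\Big(\tfrac12(3\pi B)^{2/3}+o(1)\Big)T^{1/3},\qquad B=\tau\,\frac{\sigma_0-\sigma_1}{\sigma_0-1},
\end{equation}
in every dimension. Here $\sigma_0$ is the free reproduction number, $\sigma_1$ is its value under a strict lock-down, and $\tau$ is the longest strict lock-down that a place accepts. Thus a limited quarantine cannot change the speed of the wave, but a fixed sacrifice per person buys a delay that grows like a power of the distance.

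The exponent has a simple explanation. The wave is driven by the few infectives who travel ahead of it. A quarantine spread over a moving band of width $W$ ahead of the front lowers the logarithm of their number by about $BT/W$. They can avoid the band by running ahead of it, at a logarithmic cost of about $W^2/T$. The two costs balance when $W$ is of order $T^{2/3}$.

Theorem \ref{th:target} also identifies the weak scaling limit of every asymptotically optimal control. Regarding the first question, the lead time is of order $T^{2/3}$, and as a function of the distance from the outbreak it is one arch of a cycloid. Regarding the second, the quarantine must be spread over this whole window, on average over nearby places. This can be done with mild measures, by splitting $\tau$ into many short lock-downs, or by giving each place a single lock-down and staggering the dates between neighbours. Regarding the third, strict measures are not needed, and the mean intensity increases along a parabola until the wave arrives. Nationwide quarantines and quarantines triggered by a fixed local attack rate obtain a vanishing fraction of \eqref{eq:law} (Corollary \ref{co:usual}). Theorem \ref{th:all} solves the problem in which one control has to work for all large distances.

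Optimal control of reaction-diffusion fronts has been studied in \cite{ALNP,BCS,BZ}, where one seeks the least effort that blocks a front or produces a travelling profile with a prescribed speed. Our budget is too small to affect the speed, and the problem is decided at the next order. Without control, the next order for the Fisher--KPP equation is Bramson's logarithmic delay \cite{Br}. Delays of order $T^{1/3}$ are known for prescribed, slowly varying diffusivities \cite{FZ,NRR}. There they come from confining paths within a distance $T^{1/3}$ of the front, whereas the relevant distance here is $T^{2/3}$. To our knowledge, neither the order of the optimal delay under a limited quarantine nor its constant was known.

Several of our tools are classical: the logarithmic transformation \cite{Fl}, the geometric optics of fronts \cite{ES}, and a recursion in the spirit of \cite{We}. The duality between controlling a Hamilton--Jacobi equation and a transport problem with congestion is familiar from mean field games (see \cite{Gr} for an application to fronts), and parabolic profiles of width $t^{2/3}$ also occur in that theory \cite{BGU}. The main work here is an upper bound that is uniform over all measurable controls, for a system that has no comparison principle.

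The model is described in Section \ref{se:model}. In Section \ref{se:paths} we bound the delay by the cost of an arbitrary path running ahead of the wave. The optimal controls are characterized in Section \ref{se:char}. Section \ref{se:general} treats the Fisher--KPP equation and a model with a finite-population cut-off, and Section \ref{se:concl} contains the conclusions. Some elementary estimates are proved in the Supplement.

\section{Description of the model}\label{se:model}

Let $d\ge1$, $D,\gamma,\tau>0$, $\sigma_0>1$ and $0\le\sigma_1<\sigma_0$. The densities of susceptible and infected individuals satisfy
\begin{equation}\label{eq:SIR}
S_t=-\gamma\sigma(t,x)SI,\qquad I_t=D\Delta I+\gamma\sigma(t,x)SI-\gamma I,\qquad t>0,\ x\in\R^d,
\end{equation}
with $S(0,\cdot)=1$ and $I(0,\cdot)=I_0$. The function $I_0\ge0$ is continuous, not identically zero, and vanishes for $|x|\ge r_0>0$. A control is \emph{admissible} if it is a Borel function with values in $[\sigma_1,\sigma_0]$ and
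\begin{equation}\label{eq:iso}
\int_0^\infty\big(\sigma_0-\sigma(t,x)\big)\,dt\le(\sigma_0-\sigma_1)\tau\qquad\text{for every }x\in\R^d.
\end{equation}
At each $x$, this is the isoperimetric constraint of \cite{BPPSV} with no deadline and with mild level equal to $\sigma_0$. A permanent mild level $\sigma_2>1$ is covered by renaming it $\sigma_0$.

The free wave has speed $c=2\sqrt{D\gamma(\sigma_0-1)}$. Given a threshold $\delta\in(0,1)$, we define the \emph{arrival time} and the \emph{delay} at $p$ by
$$\mathcal T(p)=\inf\{t:S(t,p)\le1-\delta\},\qquad \cD(p)=\mathcal T(p)-|p|/c.$$
Our problem is to maximize $\cD(p)$ over the admissible controls.

Formula \eqref{eq:law} does not depend on the units, so from now on we choose them so that $D=\gamma(\sigma_0-1)=1$. Then $c=2$. We put $\beta=\gamma\sigma_0=1+\gamma$ and $\bar q=\gamma(\sigma_0-\sigma_1)$, and we use $q=\gamma(\sigma_0-\sigma)$ as the control. Admissibility becomes
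\begin{equation}\label{eq:adm}
0\le q\le\bar q,\qquad \int_0^\infty q(t,x)\,dt\le B=\bar q\tau\quad\text{for every }x,
\end{equation}
and the system becomes
$$I_t=\Delta I+gI,\qquad g=(\beta-q)S-\gamma,\qquad S=\exp\Big(-\int_0^t(\beta-q)I\,dt'\Big).$$
In particular,
\begin{equation}\label{eq:g}
-\gamma\le g\le1-q,\qquad g\ge1-q-\beta(1-S),\qquad 1-S\le\beta\int_0^tI\,dt'.
\end{equation}
The contraction principle applied to Duhamel's formula gives a unique global solution with $I$ continuous and bounded on bounded time intervals. For $t>0$, $I$ is positive, and $I_t$ and $\nabla^2I$ are locally integrable to every power. We use the maximum principle for such strong solutions \cite{Li}. We write $\cD_q$ when the control has to be specified.

Unless we say otherwise, constants depend only on $d,\gamma,\bar q,B$ and $I_0$. They never depend on the control. For $t\ge1$ let
$$u(t,x)=\int_1^tI(t',x)\,dt'.$$
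The following estimates are proved in the Supplement.

\begin{lemma}\label{le:basic}
There is $M\ge1$ such that, for every admissible control and all $x,x'\in\R^d$:
\begin{enumerate}
\item[(i)] $I(t,x)\le M\min\{1,e^{2t-|x|}\}$ and $1-S(t,x)\le Me^{2t-|x|}$ for $t\ge0$;
\item[(ii)] $I(1,x)\ge e^{-M(1+|x|^2)}$, and $I(t+h,x')\ge e^{-M(1+h)-|x-x'|^2/(4h)}I(t,x)$ for $t\ge1$, $h>0$;
\item[(iii)] $1-S(t,x)\le Mu(t,x)$ for $t\ge2$;
\item[(iv)] $S(t+M,x)\le e^{-u(t,x)/M}$ for $t\ge1$.
\end{enumerate}
\end{lemma}

By (i), the delay is bounded below by a constant depending on $\delta$.

\section{Every path ahead of the wave bounds the delay}\label{se:paths}

Fix a unit vector $\omega$ and a smooth function $\phi$, supported in $\{|y|\le1,\ y\cdot\omega\ge0\}$, with $\int\phi^2=1$. For different $\omega$ we use orthogonal images of one function, so that constants do not depend on $\omega$. Let $Z$ be a random vector with density $\phi^2$.

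A \emph{tube} on $[t_0,t_1]$, where $t_0\ge1$ and $t_1\ge t_0+2$, is a family $X_t=\xi(t)+R(t)Z$ with $\xi$ and $R$ Lipschitz and
$$|\dot\xi|\le3,\qquad|\dot R|\le1,\qquad R\ge1,\qquad R(t_0)=R(t_1)=1.$$

\begin{lemma}\label{le:tube}
For every tube,
\begin{equation}\label{eq:tube}
\log\frac{I(t_1,\xi(t_1))}{I(t_0,\xi(t_0))}\ge\int_{t_0}^{t_1}\E\Big[g(t,X_t)-\tfrac14|\dot X_t|^2\Big]dt-C\int_{t_0}^{t_1}\frac{dt}{R^2}-C.
\end{equation}
Moreover, for every interval $J\subset[t_0,t_1]$,
\begin{equation}\label{eq:crude}
\int_J\E\,q(t,X_t)\,dt\le C+C\int_J\frac{dt}R.
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi=\log I$ satisfies $\psi_t=\Delta\psi+|\nabla\psi|^2+g$. Let $\Xi=2\nabla\phi(Z)/\phi(Z)$. Integration by parts gives
$$\E\,\Delta\psi(t,X_t)=-R^{-1}\E[\nabla\psi(t,X_t)\cdot\Xi],\qquad\E\,\Xi=0,\qquad\E[Z\cdot\Xi]=-d,$$
and $\E|\Xi|^2\le4\int|\nabla\phi|^2$. Completing the square, we obtain for a.e.\ $t$
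\begin{align*}
\frac d{dt}\E\,\psi(t,X_t)&=\E\big[g+|\nabla\psi|^2+\nabla\psi\cdot(\dot X_t-\Xi/R)\big]
\ge\E\big[g-\tfrac14|\dot X_t-\Xi/R|^2\big]\\
&\ge\E\big[g-\tfrac14|\dot X_t|^2\big]-\frac d2\,\frac{\dot R}R-\frac C{R^2}.
\end{align*}
We integrate over $[t_0+1,t_1-1]$. At both ends $1\le R\le2$, so the term $\dot R/R$ contributes a bounded amount. By Lemma \ref{le:basic}(ii),
$$\E\,\psi(t_0+1,X_{t_0+1})\ge\psi(t_0,\xi(t_0))-C,\qquad\psi(t_1,\xi(t_1))\ge\E\,\psi(t_1-1,X_{t_1-1})-C.$$
The integrands in \eqref{eq:tube} are bounded, so the two remaining unit intervals only change $C$. This proves \eqref{eq:tube}.

To prove \eqref{eq:crude}, cut $J$ at the points $s_0=\inf J$, $s_{i+1}=s_i+R_i/2$, where $R_i=R(s_i)$. On the $i$-th piece we have $R_i/2\le R\le3R_i/2$. Hence $X_t$ lies in the ball of radius $3R_i$ about $\xi(s_i)$ and has density at most $CR_i^{-d}$. By \eqref{eq:adm} and Fubini's theorem, the piece contributes at most $CB$ to the left side of \eqref{eq:crude}. Every piece except the last contributes at least $1/3$ to $\int_Jdt/R$.
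\end{proof}

The next lemma deals with the depletion of susceptibles. Either it is negligible near a given place, or the epidemic is already close to that place.

\begin{lemma}\label{le:step}
There is $K\ge1$ such that, if $t\ge1$, $H\ge3$ and $|x'-x|=vH$ with $0\le v\le2$, then
$$u(t+H,x')\ge\min\Big\{e^{(1-v^2/4)H-KH^{1/3}}u(t,x),\ e^{-KH^2}\Big\}.$$
\end{lemma}

\begin{proof}
Suppose first that $u(t+H-1,y)>1/H$ for some $y$ with $|y-x'|\le3H$. Integrating in time the inequality of Lemma \ref{le:basic}(ii) with $h=1$, we get $u(t+H,x')\ge e^{-2M-9H^2/4}/H$, which suffices.

Otherwise, Lemma \ref{le:basic}(iii) gives $1-S\le M/H$ in the ball $|y-x'|\le3H$ up to time $t+H-1$. Let $t_0\in[1,t]$ and $t_1=t_0+H-1$. Take the tube in which $\xi$ moves from $x$ to $x'$ with constant velocity and $R(t')=(1+\min\{t'-t_0,t_1-t'\})^{2/3}$. It stays in that ball, and $\int(\dot R^2+R^{-1}+R^{-2})\le CH^{1/3}$. The cross term in $\E|\dot X|^2$ is a constant multiple of $\dot R$, so its integral vanishes. Also $\int|\dot\xi|^2=v^2H^2/(H-1)\le v^2H+C$. Lemma \ref{le:tube} and \eqref{eq:g} yield
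$$I(t_0+H-1,x')\ge e^{(1-v^2/4)H-CH^{1/3}}I(t_0,x).$$
We conclude by integrating over $t_0\in[1,t]$.
\end{proof}

We can now convert a lower bound on $I$ into an upper bound on the arrival time.

\begin{lemma}\label{le:takeoff}
There are constants $\delta_0\in(0,1)$, $\ell_0$ and $C$ with the following property. Let $0<\delta\le\delta_0$, $t\ge1$, $\ell\ge\ell_0$ and $|p-x|=2\ell$. If $I(t,x)\ge e^{-A}$ with $0\le A\le\ell^{7/8}$, then
$$\mathcal T(p)\le t+\ell+A/2+C\ell^{3/4}.$$
\end{lemma}

\begin{proof}
By Lemma \ref{le:basic}(ii), $u(t+2,x)\ge e^{-A-3M}$. Put
$$h=\frac A2+(2K+1)\ell^{3/4},\qquad n=\lceil\ell^{5/8}\rceil,\qquad H=\frac{\ell+h}n,\qquad v=\frac{2\ell}{\ell+h}.$$
For large $\ell$ we have $h\le\ell^{7/8}$, $3\le H\le2\ell^{3/8}$ and $nH^{1/3}\le3\ell^{3/4}$. Therefore
$$n\Big[\Big(1-\frac{v^2}4\Big)H-KH^{1/3}\Big]=2h-\frac{h^2}{\ell+h}-KnH^{1/3}\ge A+\ell^{3/4}.$$
In particular, the factor multiplying $u$ in Lemma \ref{le:step} is at least one. Applying that lemma $n$ times along the segment from $x$ to $p$, we obtain
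$$u(t+2+\ell+h,p)\ge\min\big\{e^{\ell^{3/4}-3M},e^{-KH^2}\big\}\ge e^{-4K\ell^{3/4}}.$$
Fix $H_0\ge3$ with $H_0-KH_0^{1/3}\ge1$. After $\lceil4K\ell^{3/4}\rceil$ further steps with $v=0$ and $H=H_0$, the value of $u$ at $p$ is at least $e^{-KH_0^2}$. Lemma \ref{le:basic}(iv) gives the result with $\delta_0=1-\exp(-e^{-KH_0^2}/M)$.
\end{proof}

From now on $\delta\in(0,\delta_0]$ is fixed. For large $T$, $s>0$ and $\zeta\in\R$, we define the rescaled control and the rescaled delay in the direction $\omega$ by
\begin{equation}\label{eq:Q}
Q_T(s,\zeta)=T^{2/3}\,\E\,q\big(Ts,\ (2Ts+T^{2/3}\zeta)\omega+\sqrt T\,Z\big),\qquad\cL_T(s)=2T^{-1/3}\,\cD(2Ts\,\omega).
\end{equation}
Thus $\zeta$ is the distance ahead of the free front in units of $T^{2/3}$, and the control is averaged over the much smaller distance $\sqrt T$.

\begin{proposition}\label{pr:path}
Let $0<a\le b<s_*\le1$, and let $\zeta:[a,b]\to[0,\infty)$ be Lipschitz. Then, as $T\to\infty$,
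\begin{equation}\label{eq:path}
\cL_T(s_*)\le\int_a^b\Big(\tfrac14\zeta'(s)^2+Q_T(s,\zeta(s))\Big)ds+C\mathcal E+o(1),
\end{equation}
where
$$\mathcal E=a^{1/3}+\frac{\zeta(a)^2}a+(s_*-b)^{1/3}+\frac{\zeta(b)^2}{s_*-b}.$$
The term $o(1)$ is uniform over all admissible controls and directions, and over all data for which $1/a$, $1/(s_*-b)$, $\zeta$ and $|\zeta'|$ are bounded by a given number.
\end{proposition}

\begin{proof}
Let $t_1=Ts_*-T^{2/5}$. We build a tube on $[1,t_1]$. Put $z(t)=T^{2/3}\zeta(t/T)$ on $[Ta,Tb]$, and extend $z$ affinely to the two end intervals so that $z(1)=z(t_1)=0$. Let
$$\xi(t)=(2t+\log T+z(t))\,\omega,\qquad
R(t)=\begin{cases}\min\{t,\ T^{3/4}+Ta-t\}^{2/3}&\text{on }[1,Ta],\\ \sqrt T&\text{on }[Ta,Tb],\\ \min\{1+t_1-t,\ T^{3/4}+t-Tb\}^{2/3}&\text{on }[Tb,t_1].\end{cases}$$
For large $T$ this is a tube, and $\int R^{-2}\le C$. Since $X_t\cdot\omega\ge2t+\log T$, Lemma \ref{le:basic}(i) and \eqref{eq:g} give $g\ge1-q-C/T$ along it. With $Y_t=X_t-2t\omega$ we have
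$$1-\tfrac14|\dot X_t|^2=-\dot Y_t\cdot\omega-\tfrac14|\dot Y_t|^2,$$
and $Y_{t_1}=Y_1$. Also $\log I(1,\xi(1))\ge-C\log^2T$. Hence, by \eqref{eq:tube},
$$A:=\max\{0,-\log I(t_1,\xi(t_1))\}\le\int_1^{t_1}\E\Big[\tfrac14|\dot Y_t|^2+q(t,X_t)\Big]dt+C\log^2T.$$
The integral over $[Ta,Tb]$ equals $T^{1/3}$ times the integral in \eqref{eq:path}. On the end intervals we have $|\dot Y|^2\le2\dot z^2+2\dot R^2$ and $\dot R^2\le1/R$, and the integrals of $\dot z^2$ and $1/R$ are at most $C\mathcal ET^{1/3}$. Using \eqref{eq:crude} there, we see that $T^{-1/3}A$ is bounded by the right side of \eqref{eq:path}.

The number $A$ does not depend on $a$, $b$ or $\zeta$. The choice $a=b=s_*/2$, $\zeta=0$ shows that $A\le CT^{1/3}$. We may thus apply Lemma \ref{le:takeoff} at $(t_1,\xi(t_1))$, with $p=2Ts_*\omega$ and $\ell=T^{2/5}-\frac12\log T$, because $\ell^{7/8}\sim T^{7/20}$. It gives $\mathcal T(p)\le Ts_*+A/2+CT^{3/10}$, and \eqref{eq:path} follows.
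\end{proof}

The constraint \eqref{eq:adm} passes to the limit in the following form.

\begin{lemma}\label{le:mu}
Take any sequence $T\to\infty$, with admissible controls and directions that may depend on $T$. Along a subsequence, $Q_T\,ds\,d\zeta$ converges vaguely on $(0,\infty)\times\R$ to a measure $\mu$ whose first marginal is at most $2B\,ds$.
\end{lemma}

\begin{proof}
Use the variables $t=Ts$ and $\rho=2Ts+T^{2/3}\zeta$. On the rectangle $[a,b]\times[-m,m]$, $\rho$ ranges over an interval $J$ of length $2T(b-a)+2mT^{2/3}$. Hence the integral of $Q_T$ over the rectangle is at most
$$\frac1T\,\E\int_J\int_0^\infty q(t,\rho\omega+\sqrt TZ)\,dt\,d\rho\le2B(b-a)+2BmT^{-1/3}.$$
This gives both vague compactness and the bound on the marginal.
\end{proof}

Along such a subsequence, $\limsup\iint fQ_T\le\int f\,d\mu$ for every bounded upper semicontinuous $f\ge0$ with compact support.

\section{Characterization of the optimal control}\label{se:char}

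We obtain upper bounds on the delay by averaging \eqref{eq:path} over a family of paths. The matching lower bounds come from the following barrier.

\begin{lemma}\label{le:barrier}
Let $I$ solve $I_t=\Delta I+gI$ with $0\le I\le M$, $g$ bounded and $g\le1-q$. Let $z=|x|-2t-r$, where $r\ge0$, and let $\cO=\{t_0\le t\le t_1,\ z\ge-P(t)\}$, where $P$ is smooth and $x\ne0$ on $\cO$. Let $U(t,z)$ be a polynomial in $z$ with Lipschitz coefficients such that
\begin{equation}\label{eq:HJ}
U_t+U_z^2\le q+U_{zz}+\frac{d-1}{|x|}(1+U_z)\qquad\text{a.e.\ in }\cO.
\end{equation}
If $I\le K_0e^{-z-U}$ at the points of $\cO$ where $t=t_0$ or $z=-P(t)$, for some $K_0>0$, then the same bound holds in all of $\cO$.
\end{lemma}

\begin{proof}
For $\bar I=K_0e^{-z-U}$ we compute
$$\frac{\bar I_t}{\bar I}=2+2U_z-U_t,\qquad\frac{\Delta\bar I}{\bar I}=(1+U_z)^2-U_{zz}-\frac{d-1}{|x|}(1+U_z).$$
So \eqref{eq:HJ} says that $\bar I_t\ge\Delta\bar I+(1-q)\bar I$. The function $I$ satisfies the opposite inequality, and $I-\bar I$ is bounded above. The maximum principle applies.
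\end{proof}

\subsection{Case of a prescribed distance}

Let $\kappa=(3\pi B)^{2/3}$ and $\alpha=(3B/\pi^2)^{1/3}$. Define $w$ on $[0,1]$ by the cycloid
\begin{equation}\label{eq:cycloid}
s=\frac{\varphi-\sin\varphi}{2\pi},\qquad w(s)=\alpha(1-\cos\varphi),\qquad0\le\varphi\le2\pi.
\end{equation}
Since $ds=w\,d\varphi/(2\pi\alpha)$ and $w'=2\pi\alpha\cot(\varphi/2)$, we have
\begin{equation}\label{eq:kepler}
w''=-\frac{12B}{w^2},\qquad B\int_0^1\frac{ds}w=\frac1{12}\int_0^1w'^2\,ds=\frac\kappa3,\qquad w(s)=w(1-s)\le Cs^{2/3}.
\end{equation}
Let $\Omega=\{0<s<1,\ 0<\zeta<w(s)\}$ and
$$V(s,\zeta)=\frac{3B}{w(s)}\Big(1-\frac{\zeta^2}{w(s)^2}\Big)\mathbf 1_\Omega(s,\zeta).$$

\begin{theorem}\label{th:target}
Consider the model of Section \ref{se:model}, with $0<\delta\le\delta_0$, and let $T\to\infty$.
\begin{enumerate}
\item For every admissible control and every $p$ with $|p|=2T$, we have $\cD_q(p)\le(\kappa/2+o(1))T^{1/3}$, uniformly in $q$ and $p$.
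\item There are admissible radial controls $q_T$ with $\cD_{q_T}(p)\ge(\kappa/2-o(1))T^{1/3}$ for all $|p|=2T$. They can be chosen so that $\sup q_T\to0$. They can also be chosen so that each place has at most one strict lock-down, of length $\tau$, and no other measure.
\item If admissible controls $q_T$ satisfy $\cD_{q_T}(2T\omega)\sim\frac\kappa2T^{1/3}$, then their rescalings \eqref{eq:Q} satisfy $\iint fQ_T\to\iint fV$ for every continuous $f$ with compact support in $(0,1)\times\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Take any sequence $T\to\infty$ of times, with controls and directions. By Proposition \ref{pr:path}, $\cL_T(1)$ is bounded. After passing to a subsequence, it converges to a number $\cL$, and $Q_T\,ds\,d\zeta\to\mu$ as in Lemma \ref{le:mu}. We must show that $\cL\le\kappa$. Let $\nu$ be the measure on $(0,1)^2$ that is the image of $\mu|_\Omega$ under $(s,\zeta)\mapsto(s,\zeta/w(s))$.

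Fix $\chi\in C_c^\infty((0,1)^2)$. For small $|h|$, the map $\theta\mapsto\Phi_h(s,\theta)=\theta+h\chi(s,\theta)$ is an increasing diffeomorphism of $[0,1]$. Call its inverse $\Psi_h(s,\cdot)$. Let $\eps>0$ be so small that $\chi$ is supported in $(\eps,1-\eps)^2$. We apply Proposition \ref{pr:path} with $s_*=1$, $a=\eps$, $b=1-\eps$ to the paths
$$\zeta_\theta(s)=w(s)\Phi_h(s,\theta),\qquad\eps\le\theta\le1-\eps.$$
By \eqref{eq:kepler}, $\mathcal E\le C\eps^{1/3}$. We integrate \eqref{eq:path} in $\theta$, and in the term containing $Q_T$ we change variables from $\theta$ to $\zeta$. That term becomes $\iint fQ_T$, where $f=w^{-1}\partial_\theta\Psi_h(s,\zeta/w)$ on the compact set $\{(s,\zeta/w)\in[\eps,1-\eps]^2\}\subset\Omega$ and $f=0$ elsewhere. Letting $T\to\infty$ and then $\eps\to0$, we obtain
\begin{equation}\label{eq:F}
\cL\le F(h):=\frac14\int_0^1\!\!\int_0^1\big(\partial_s(w\Phi_h)\big)^2ds\,d\theta+\int\frac{\partial_\theta\Psi_h}w\,d\nu.
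\end{equation}
The first marginal of $\nu$ is at most $2B\,ds$. Thus, by \eqref{eq:kepler},
\begin{equation}\label{eq:F0}
\cL\le F(0)=\frac1{12}\int_0^1w'^2ds+\int\frac{d\nu}w\le\frac\kappa3+\frac{2\kappa}3=\kappa.
\end{equation}

\emph{Item 3.} Now $\cL=\kappa$, and it suffices to identify an arbitrary subsequential limit $\mu$. Equality in \eqref{eq:F0} forces the first marginal of $\nu$ to be $2B\,ds$. By Lemma \ref{le:mu}, $\mu$ then has no mass in $((0,1)\times\R)\setminus\Omega$. Moreover, \eqref{eq:F} shows that $F$ has a minimum at $h=0$. Since $\partial_\theta\Psi_h=1-h\chi_\theta+O(h^2)$ uniformly,
$$0=F'(0)=\frac12\iint\theta w'\,\partial_s(w\chi)\,ds\,d\theta-\int\frac{\chi_\theta}w\,d\nu=6B\iint\frac{\theta\chi}w\,ds\,d\theta-\int\frac{\chi_\theta}w\,d\nu.$$
The last step uses an integration by parts and the equation for $w$. As $\chi/w$ is an arbitrary test function, $\partial_\theta\nu=-6B\theta$ in the sense of distributions. The finite signed measure $\nu-3B(1-\theta^2)\,ds\,d\theta$ therefore has zero derivative in $\theta$ and zero first marginal, so it vanishes. This means that $\mu=V\,ds\,d\zeta$ on $(0,1)\times\R$.

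\emph{Item 2, mild controls.} Fix $\eps\in(0,1/4)$. In the rest of the proof constants may depend on $\eps$, and $T$ is large. For $0\le t\le T+\sqrt T$ put
$$W(t)=T^{2/3}w\Big(\eps+(1-2\eps)\frac tT\Big),\qquad B'=(1-2\eps)^2B,\qquad P(t)=3B'\int_0^t\frac{dt'}W.$$
Then $\ddot W=-12B'/W^2$, $W$ is of exact order $T^{2/3}$, and $\dot W=O(T^{-1/3})$. Also $\dot P\le1$, $P\le W$ and $P(T)=\kappa_\eps T^{1/3}$, where
$$\kappa_\eps=3B(1-2\eps)\int_\eps^{1-\eps}\frac{ds}w\longrightarrow\kappa\qquad\text{as }\eps\to0.$$
Let $z=|x|-2t-r_0$ and $\cO=\{0\le t\le T+\sqrt T,\ z\ge-P(t)\}$, and define
\begin{equation}\label{eq:qopt}
q=\frac{3B'}W\Big(1-\frac{z^2}{W^2}\Big)_+\quad\text{in }\cO,\qquad q=0\quad\text{elsewhere}.
\end{equation}
Clearly $q=O(T^{-2/3})$. For fixed $x$, the times at which $q>0$ lie in an interval of length $O(T^{2/3})$, on which $W$ changes by a factor $1+O(T^{-1/3})$. The times with $z<0$ contribute $O(T^{-1/3})$ to $\int q\,dt$. Since $|dz|=2\,dt$,
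$$\int_0^\infty q(t,x)\,dt\le\frac{3B'}2\int_0^1(1-\theta^2)\,d\theta+O(T^{-1/3})=B'+O(T^{-1/3})\le B.$$
So $q$ is admissible. Take
$$U(t,z)=\frac{\dot W}{4W}z^2+P(t)-\frac d2\int_0^t\frac{|\dot W|}W\,dt'.$$
In $\cO$ we have $|z|\le|x|$, because $P(t)\le t$. Hence
$$U_t+U_z^2=\frac{3B'}W\Big(1-\frac{z^2}{W^2}\Big)-\frac d2\frac{|\dot W|}W,\qquad U_{zz}+\frac{d-1}{|x|}(1+U_z)\ge-\frac d2\frac{|\dot W|}W,$$
and \eqref{eq:HJ} holds. On $z=-P(t)$ we have $z+U\le|\dot W|P^2/(4W)\le1$. At $t=0$ we have $I=0$ for $z\ge0$. Lemma \ref{le:barrier} gives $I\le Me^{1-z-U}$ in $\cO$.

Let $|p|=2T$ and $t_*=T+\frac12P(T)-\log T$. For $T-\sqrt T\le t\le t_*$ we have, at the point $p$,
$$z=O(\sqrt T),\qquad z+P(t)\ge2\log T-O(1),\qquad U=P(t)+O(1).$$
Thus $(t,p)\in\cO$ and $I(t,p)=O(T^{-2})$. For $t\le T-\sqrt T$ we use Lemma \ref{le:basic}(i). Altogether,
\begin{equation}\label{eq:small}
I(t,p)\le CT^{-2}\qquad\text{for }0\le t\le t_*,\ |p|=2T.
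\end{equation}
By \eqref{eq:g}, $1-S(t_*,p)\le C/T<\delta$. Therefore $\cD_q(p)\ge\frac12\kappa_\eps T^{1/3}-\log T$. Letting $\eps$ tend to zero slowly enough as $T\to\infty$ gives the required mild controls.

\emph{Item 2, single lock-downs.} Keep $\eps$ and $T$ fixed, and extend the control \eqref{eq:qopt} by zero to $t<0$. Let $F_x(t)=B^{-1}\int_{-\infty}^tq(t',x)\,dt'\in[0,1]$. With $\operatorname{frac}$ denoting the fractional part, put
$$t_n(x)=\inf\{t:F_x(t)>\operatorname{frac}(n|x|)\}\in[0,\infty],\qquad q_n(t,x)=\bar q\,\mathbf 1_{\{t_n(x)\le t<t_n(x)+\tau\}}.$$
These controls are admissible. As $n\to\infty$, $\operatorname{frac}(n|x|)$ becomes uniformly distributed, so $q_n$ converges weak-$*$ to
$$\tilde q(t,x)=\bar q\big(F_x(t)-F_x(t-\tau)\big)=\frac1\tau\int_{t-\tau}^tq(t',x)\,dt'.$$
The corresponding solutions $I_n$ are bounded and, by Duhamel's formula, equicontinuous. A subsequence converges locally uniformly to a function $\tilde I$ with initial value $I_0$ that satisfies the first bound of Lemma \ref{le:basic}(i). It solves $\tilde I_t=\Delta\tilde I+\tilde g\tilde I$, where $\tilde g\le1-\tilde q$ is a weak-$*$ limit of the coefficients $g_n$.

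If $(t,x)\in\cO$, then $(t',x)\in\cO$ for $0\le t'\le t$, because $\dot P\le1$. On this time interval, $q(\cdot,x)$ is Lipschitz with constant $O(T^{-4/3})$. Hence $\tilde q\ge q-\eta(t)$ in $\cO$, where $\eta(t)=CT^{-4/3}+CT^{-2/3}\mathbf 1_{\{t\le\tau\}}$. We apply Lemma \ref{le:barrier} to $\tilde I$ and $\tilde q$, with $U-\int_0^t\eta$ in place of $U$. Since $\int_0^{T+\sqrt T}\eta=O(T^{-1/3})$, the function $\tilde I$ satisfies \eqref{eq:small}. By uniform convergence, so does $I_n$ for some $n$, with twice the constant. We conclude as before.
\end{proof}

\begin{remark}
The last argument also allows splitting in time. On each interval $[i/n,(i+1)/n)$, replace \eqref{eq:qopt} by a strict lock-down with the same integral. These controls are admissible and converge weak-$*$ to $q$, so for a suitable large $n$ they give the same lower bound on the delay.
\end{remark}

\begin{corollary}\label{co:usual}
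Let $0<\delta\le\delta_0$ and $\delta'\in(0,1)$. Then $\cD_q(p)=o(|p|^{1/3})$ as $|p|\to\infty$, uniformly over the admissible controls that either do not depend on $x$ or vanish wherever $S>1-\delta'$.
\end{corollary}

\begin{proof}
Use Proposition \ref{pr:path} with $s_*=1$, $a=\eps$, $b=1-\eps$ and $\zeta\equiv\eps^{2/3}$. In the first case $\int Q_T\,ds\le BT^{-1/3}$. In the second case, Lemma \ref{le:basic}(i) shows that $q=0$ for $|x|-2t>\log(M/\delta')$, so $Q_T$ vanishes along the path for large $T$. In both cases $\limsup\cL_T(1)\le C\eps^{1/3}$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Case of all distances at once}

The control \eqref{eq:qopt} is designed for one distance. We now ask for one control that works at all large distances. Let
$$k=(36B)^{1/3},\qquad\kappa_*=\frac{k^2}4=\Big(\frac{9B}2\Big)^{2/3}.$$

\begin{theorem}\label{th:all}
Consider the model of Section \ref{se:model}, with $0<\delta\le\delta_0$. For every admissible control $q$ and every direction $\omega$,
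$$\liminf_{T\to\infty}T^{-1/3}\,\cD_q(2T\omega)\le\kappa_*/2.$$
There is an admissible radial control $q^*$ such that $\cD_{q^*}(p)\ge\frac12\kappa_*T^{1/3}-C\log T$ for all large $T$ and all $|p|=2T$.
\end{theorem}

\begin{proof}
Call the lower limit $\kappa'/2$. It is finite by Theorem \ref{th:target}, and $\cL_T(s)\ge\kappa's^{1/3}-o(1)$ uniformly on compact subsets of $(0,1]$. Fix $\Theta>1$ and $\eps\in(0,1/2)$. For $\theta\in[1,\Theta]$, apply Proposition \ref{pr:path} with
$$\zeta_\theta(s)=k(s^{2/3}-\theta s),\qquad s_*=\theta^{-3},\qquad a=\eps s_*,\qquad b=(1-\eps)s_*.$$
Direct computation gives $\frac14\int_0^{s_*}\zeta_\theta'^2\,ds=k^2/(12\theta)$ and $\mathcal E\le C\eps^{1/3}/\theta$. All these paths lie in the rectangle $[\eps\Theta^{-3},1]\times[0,k]$, and $|d\theta|=d\zeta/(ks)$ at fixed $s$. Integrating \eqref{eq:path} in $\theta$ and using Lemma \ref{le:mu}, we obtain
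$$\kappa'\log\Theta\le\Big(\frac{k^2}{12}+C\eps^{1/3}\Big)\log\Theta+\frac{2B}k\Big(3\log\Theta+\log\frac1\eps\Big).$$
Let $\Theta\to\infty$ and then $\eps\to0$. This gives $\kappa'\le k^2/12+6B/k=\kappa_*$.

For the construction, fix a large $t_0$. Let $z=|x|-2t$ and $\cO=\{t\ge t_0,\ z\ge-\kappa_*t^{1/3}\}$. Put
$$\hat q=\frac k9\,t^{-4/3}\big(kt^{2/3}-z\big)_+\mathbf 1_{\cO},\qquad m(x)=\int_0^\infty\hat q(t,x)\,dt,\qquad q^*=\frac{B\,\hat q}{\max\{B,m(x)\}}.$$
Since $\hat q=O(t^{-2/3})$, the control $q^*$ is admissible when $t_0$ is large. Wherever $\hat q>0$ we have $t=\frac12|x|(1+O(|x|^{-1/3}))$. Integrating the triangular profile with $|dz|=2\,dt$ gives
$$m(x)\le\frac{k^3}{36}+O(|x|^{-1/3})=B+O(|x|^{-1/3}).$$
Hence $q^*\ge\hat q-C_1/t$ for some constant $C_1>0$. Take
$$U(t,z)=\frac{z^2}{4t}-\frac k6t^{-1/3}z+\kappa_*t^{1/3}-C_1\log t.$$
In $\cO$ we have
$$U_t+U_z^2=\frac k9t^{-4/3}(kt^{2/3}-z)-\frac{C_1}t\le q^*,\qquad U_{zz}>0,\qquad1+U_z=\frac{|x|}{2t}-\frac k6t^{-1/3}>0,$$
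so \eqref{eq:HJ} holds. On $z=-\kappa_*t^{1/3}$, the function $z+U$ is bounded above. At $t=t_0$, comparison with the heat equation and the formula for $U$ give
$$I\le C\exp\Big(-\frac{|x|^2}{4t_0}+\frac{r_0|x|}{2t_0}\Big),\qquad e^{-z-U}=C'\exp\Big(-\frac{|x|^2}{4t_0}+\frac{k|x|}{6t_0^{1/3}}\Big),$$
with $C,C'>0$. We take $t_0$ so large that $kt_0^{2/3}\ge3r_0$. Lemma \ref{le:barrier} then yields $I\le K_0e^{-z-U}$ in $\cO$ for some $K_0$.

Let $|p|=2T$ and $t_*=T+\frac12\kappa_*T^{1/3}-(C_1+1)\log T$. For large $T$ and $T-\sqrt T\le t\le t_*$, the point $(t,p)$ lies in $\cO$, and
$$z+U\ge\min\{z,0\}+\kappa_*t^{1/3}-C_1\log t\ge2\log T-O(1).$$
Together with Lemma \ref{le:basic}(i), this gives \eqref{eq:small}. Hence $\mathcal T(p)\ge t_*$.
\end{proof}

Knowing the target distance in advance thus multiplies the delay by exactly $\kappa/\kappa_*=(2\pi/3)^{2/3}\approx1.64$, whatever the parameters.

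\section{Other models}\label{se:general}

The preceding proofs use few features of the SIR system. Consider the controlled Fisher--KPP equation
\begin{equation}\label{eq:KPP}
I_t=\Delta I+(1-q-I)I,
\end{equation}
which describes an invasive species culled at rate $q$. Let $\bar q,B>0$ be arbitrary, put $\tau=B/\bar q$, and let $q$ satisfy \eqref{eq:adm}. Let $I_0\le1$ be as in Section \ref{se:model}, and define $\mathcal T(p)=\inf\{t:I(t,p)\ge\delta\}$.

\begin{theorem}\label{th:KPP}
There is $\delta_0>0$ such that Theorems \ref{th:target} and \ref{th:all} hold for \eqref{eq:KPP} when $0<\delta\le\delta_0$.
\end{theorem}

\begin{proof}
Here $0\le I\le1$ and $-\bar q\le g=1-q-I\le1-q$. So the bound on $I$ in Lemma \ref{le:basic}(i) holds, and Lemma \ref{le:basic}(ii) holds with the same proof. Redefine $u(t,x)=\max_{1\le t'\le t}I(t',x)$. The term $\beta(1-S)$ in \eqref{eq:g} is replaced by $I$, which is at most $Me^{2t-|x|}$ and, for $t\ge1$, at most $u$. These are the two bounds on that term used in Section \ref{se:paths}. In Lemma \ref{le:step} we take the maximum over the starting time instead of the integral. The proof of Lemma \ref{le:takeoff} ends as soon as $u\ge e^{-KH_0^2}=:\delta_0$. Finally, \eqref{eq:small} gives $\mathcal T(p)\ge t_*$ directly. The other steps are unchanged.
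\end{proof}

The optimal controls act where the density of infectives is extremely small, and continuum models are open to criticism in that range \cite{Mo}. A standard remedy \cite{BrD} is to suppress transmission below a density $1/N$. We therefore multiply the incidence $\gamma\sigma SI$ in \eqref{eq:SIR} by $\vartheta(NI)$, where $\vartheta:[0,\infty)\to[0,1]$ is Lipschitz, equals $0$ on $[0,1]$ and equals $1$ on $[2,\infty)$. The proof of Lemma \ref{le:basic}(i) and the inequality $g\le1-q$ are unaffected, so our lower bounds on the delay remain true. In this model a limited quarantine can even impose a lower speed.

\begin{proposition}\label{pr:cutoff}
In the model with cut-off, for all large $N$ there is an admissible control such that
$$\mathcal T(p)\ge\frac{|p|}2\Big(1+\frac B{\log(MN)}\Big)-C\qquad\text{for all }p,$$
where $C$ may depend on $\delta$ but not on $N$.
\end{proposition}

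\begin{proof}
Let $\ell=\log(MN)$, $v=2\ell/(\ell+B)$ and $y=|x|-vt-r_0$. For large $N$ we have $v\ge1$ and $2-v\le\bar q$. Take $q=(2-v)\mathbf 1_{\{0\le y\le\ell\}}$. This control is admissible because $(2-v)\ell/v=B$. We have $gI\le(v-1)I$ for $0\le y\le\ell$, and $gI\le\vartheta(NI)I$ for $y>\ell$. Both bounds are Lipschitz in $I$. The function $\bar I=Me^{-y}$ satisfies $\bar I_t-\Delta\bar I\ge(v-1)\bar I\ge0$, and $\vartheta(N\bar I)=0$ for $y>\ell$. By comparison, $I\le\bar I$ for $y\ge0$, and the same is true for $y<0$ because $I\le M$. Thus $1-S\le\beta Me^{-y}/v$, which gives the claim.
\end{proof}

This relative slowdown is of order $1/\log N$. For the Fisher--KPP equation, the cut-off alone produces one of order $1/\log^2N$ \cite{BrD}. We have not proved that Proposition \ref{pr:cutoff} is optimal.

\section{Conclusions}\label{se:concl}

We have found, to leading order in the distance, the largest delay that a limited quarantine can impose on a diffusive SIR wave, and the limiting shape of the controls that achieve it. Around a place at a fraction $s$ of the way to the target, the measures should begin a time $\frac12w(s)T^{2/3}$ before the free wave would arrive, and their mean intensity should grow until it does. The longest lead time is $(3BT^2/\pi^2)^{1/3}$, and it occurs halfway. This policy is very different from the single strict lock-down that minimizes the final size in a homogeneously mixed population.

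The two uses of the quarantine can be combined. Our lower bounds rely only on $g\le1-q$ and Lemma \ref{le:basic}(i), so they survive the addition of further measures. Since the delay is proportional to $B^{2/3}$, one eighth of the budget secures one quarter of the optimal delay, and the rest can be kept for a lock-down at the local peak.

Our results are asymptotic, and they concern the arrival time. Natural next questions are the optimal final size behind the wave, the sharpness of Proposition \ref{pr:cutoff} and its stochastic analogue, and the constant for models with latency or nonlocal contacts.

\section{Supplement}

We prove Lemma \ref{le:basic}. Each assertion remains true when $M$ is increased, so we may treat them separately. Let $G_h(x)=(4\pi h)^{-d/2}e^{-|x|^2/(4h)}$. From $-\gamma\le g\le1$ we get
\begin{equation}\label{eq:heat}
e^{-\gamma h}\,G_h*I(t,\cdot)\le I(t+h,\cdot)\le e^h\,G_h*I(t,\cdot).
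\end{equation}

(i) For each unit vector $\omega$, the function $\|I_0\|_\infty e^{r_0+2t-x\cdot\omega}$ solves $f_t=\Delta f+f$ and lies above $I_0$ at $t=0$. Hence $I\le Ce^{2t-|x|}$, and the bound on $1-S$ follows from \eqref{eq:g}.

To see that $I$ is bounded, let $j=-S_t$. Then $0\le j\le\beta I$, $\int_0^\infty j(t,x)\,dt\le1$ for every $x$, and
$$I(t,x)\le\|I_0\|_\infty+\int_0^t\!\!\int e^{-\gamma h}G_h(y)\,j(t-h,x-y)\,dy\,dh.$$
The range $h\le1/(2\beta)$ contributes at most $\frac12\sup_{t'\le t}\|I(t',\cdot)\|_\infty$. For $h\ge1/(2\beta)$ we have $e^{-\gamma h}G_h(y)\le Ce^{-\sqrt\gamma|y|}$. Integrating first in $h$, we see that this range contributes at most a constant. Taking suprema gives $I\le M$.

(ii) The first bound follows from \eqref{eq:heat} with $t=0$ and $h=1$. For the second, the Cauchy--Schwarz inequality gives $|x'-y|^2/(1+h)\le|x-y|^2+|x-x'|^2/h$, and so
$$G_{1+h}(x'-y)\ge(1+h)^{-d/2}e^{-|x-x'|^2/(4h)}\,G_1(x-y).$$
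Multiply by $I(t-1,y)$, integrate in $y$, and use both sides of \eqref{eq:heat}.

(iii) Since $I_0$ is bounded, compactly supported and not zero, \eqref{eq:heat} gives $I(t,x)\le Ce^{-|x|^2/5}$ for $t\le1$, and $I(t,x)\ge C^{-1}e^{-|x|^2/5}$ for $3/2\le t\le2$. Thus $\int_0^1I(t,x)\,dt\le Cu(2,x)$, and the claim follows from \eqref{eq:g}.

(iv) Let $m=2B/\beta$. By \eqref{eq:adm}, the integral of $\beta-q(\cdot,x)\ge0$ over any interval of length $m$ is at least $B$. Hence (ii) gives, for $s\ge1$,
$$\int_{s+1}^{s+1+m}(\beta-q)I(t',x)\,dt'\ge C^{-1}I(s,x).$$
Integrating over $s\in[1,t]$, we obtain $-m\log S(t+1+m,x)\ge C^{-1}u(t,x)$. \qed

\begin{thebibliography}{99}

\bibitem{ALNP} L.~Almeida, A.~L\'eculier, G.~Nadin and Y.~Privat. Optimal control of bistable traveling waves: looking for the best spatial distribution of a killing action to block a pest invasion. \emph{SIAM J. Control Optim.}, 62, 2024.

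\bibitem{AA} E.~Atias and M.~Assaf. Optimal reduction of an epidemic outbreak size via temporary quarantine. arXiv:2411.11368, 2024.

\bibitem{BPPSV} R.~Balderrama, J.~Peressutti, J.~P.~Pinasco, C.~S\'anchez de la Vega and F.~Vazquez. Optimal control for a SIR epidemic model with limited quarantine. arXiv:2107.11690, 2021.

\bibitem{BPSV} R.~Balderrama, M.~I.~Prieto, C.~S\'anchez de la Vega and F.~Vazquez. Optimal control for a SIR model with limited hospitalised patients. arXiv:2406.06770, 2024.

\bibitem{BD} P.-A.~Bliman and M.~Duprez. How best can finite-time social distancing reduce epidemic final size? \emph{J. Theor. Biol.}, 511:110557, 2021.

\bibitem{BGU} T.~Bonnemain, T.~Gobron and D.~Ullmo. Universal behavior in non-stationary mean field games. \emph{Phys. Lett. A}, 384, 2020.

\bibitem{Br} M.~Bramson. Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.}, 44(285), 1983.

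\bibitem{BCS} A.~Bressan, M.~T.~Chiri and N.~Salehi. On the optimal control of propagation fronts. \emph{Math. Models Methods Appl. Sci.}, 32, 2022.

\bibitem{BZ} A.~Bressan and M.~Zhang. Controlled traveling profiles for models of invasive biological species. arXiv:2302.09728, 2023.

\bibitem{BL} T.~Britton and L.~Leskel\"a. Optimal intervention strategies for minimizing total incidence during an epidemic. arXiv:2202.07780, 2022.

\bibitem{BrD} \'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 56:2597--2604, 1997.

\bibitem{DKM} F.~Di Lauro, I.~Z.~Kiss and J.~C.~Miller. Optimal timing of one-shot interventions for epidemic control. \emph{PLoS Comput. Biol.}, 17(3), 2021.

\bibitem{ES} L.~C.~Evans and P.~E.~Souganidis. A PDE approach to geometric optics for certain semilinear parabolic equations. \emph{Indiana Univ. Math. J.}, 38:141--172, 1989.

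\bibitem{FZ} M.~Fang and O.~Zeitouni. Slowdown for time inhomogeneous branching Brownian motion. \emph{J. Stat. Phys.}, 149:1--9, 2012.

\bibitem{FIL} Y.~Feng, G.~Iyer and L.~Li. Scheduling fixed length quarantines to minimize the total number of fatalities during an epidemic. \emph{J. Math. Biol.}, 82:69, 2021.

\bibitem{Fl} W.~H.~Fleming. Exit probabilities and optimal stochastic control. \emph{Appl. Math. Optim.}, 4:329--346, 1978.

\bibitem{Gr} P.~J.~Graber. Optimal control of first-order Hamilton--Jacobi equations with linearly bounded Hamiltonian. \emph{Appl. Math. Optim.}, 70:185--224, 2014.

\bibitem{KAM} A.~K\"all\'en, P.~Arcuri and J.~D.~Murray. A simple model for the spatial spread and control of rabies. \emph{J. Theor. Biol.}, 116:377--393, 1985.

\bibitem{KM} W.~O.~Kermack and A.~G.~McKendrick. A contribution to the mathematical theory of epidemics. \emph{Proc. Roy. Soc. London A}, 115:700--721, 1927.

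\bibitem{Ke} D.~I.~Ketcheson. Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention. \emph{J. Math. Biol.}, 83:7, 2021.

\bibitem{Li} G.~M.~Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{Mo} D.~Mollison. Dependence of epidemic and population velocities on basic parameters. \emph{Math. Biosci.}, 107:255--287, 1991.

\bibitem{NRR} J.~Nolen, J.-M.~Roquejoffre and L.~Ryzhik. Power-like delay in time inhomogeneous Fisher--KPP equations. \emph{Comm. Partial Differential Equations}, 40:475--505, 2015.

\bibitem{We} H.~F.~Weinberger. Long-time behavior of a class of biological models. \emph{SIAM J. Math. Anal.}, 13:353--396, 1982.

\end{thebibliography}
\end{document}
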